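# Sharp memory requirements for controlling a piecewise deterministic Markov process with one hidden jump

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerical methods for partially observed control often replace the filter by a point of a finite grid. We determine how few points suffice in a relapse model. A piecewise deterministic Markov process makes one hidden jump at a constant rate, after which a marker grows along a regular convex curve. The marker is measured with Gaussian noise until the controller starts a treatment, which ends the follow-up. For equally spaced visits, we find the exact asymptotics, uniformly in the horizon, of the logarithm of the number of states that an $\epsilon$-optimal strategy must carry between visits. With an infinite horizon, exponential growth at rate $v$ and a lapse $\delta$ between visits, this number is
$$(1/\epsilon)^{\frac{\log\log(1/\epsilon)}{4v\delta}+O(1)}.$$
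Dynamic programming on an explicit grid attains the bound. When the controller also chooses the visit dates, and visits are not too expensive, we obtain the order of the logarithm for long horizons. In this model, the exponential grid size that comes from the error estimates of Cleynen and de Saporta can thus be reduced to a quasi-polynomial one. No strategy that propagates a projected filter achieves a polynomial size uniformly in the horizon.

## 1 Introduction

An agent who monitors a patient or a machine through noisy measurements has to summarize what has been seen so far. The filter, that is, the conditional law of the hidden state, is a summary that loses nothing. It is usually infinite-dimensional, so numerical methods replace it by one of finitely many representatives. Their number largely determines the cost of the method.

We study this number for piecewise deterministic Markov processes (PDMPs) [6] with hidden jumps. Cleynen and de Saporta introduced a double discretization for such processes, first for change-point detection [3] and then for impulse control [4]. The state space is replaced by a grid $\Omega$ with $n_\Omega$ points, and the resulting belief space by a grid $\Gamma$ with $n_\Gamma$ points. In [4], the error on the value function is bounded through the diameters of the cells. In [3], the rate is $O(n_\Omega^{-1}+n_\Gamma^{-1/n_\Omega})$. Both estimates need $n_\Gamma$ at least exponential in $1/\epsilon$ to certify an accuracy $\epsilon$, and near-optimality of the resulting strategies is left open.

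For an abrupt change between two fixed observation laws, Shiryaev's one-dimensional statistic is sufficient [13]. A flow makes the change gradual, so that the time elapsed since the jump matters. Liang, Tartakovsky and Veeravalli [12] show that a finite window of exact observations then gives first-order optimal delay as the false alarm rate vanishes. For general partially observed Markov decision processes (POMDPs), Kara, Bayraktar and Yüksel [10] give upper bounds for finite windows of quantized observations. Hsu, Lee and Rong [9] bound the cost of planning through covering numbers of reachable beliefs.

Fewer lower bounds are available. Golowich, Moitra and Rohatgi [8] prove a conditional quasi-polynomial bound on planning time for families of finite POMDPs of growing size. The closest work on memory is that of Kutay, Eryilmaz and Shroff [11]. They bound the loss of a finite-state controller in a finite POMDP, using classes of beliefs that call for pairwise different actions after the same observation. With two actions, this distinguishes at most two classes. We know of no earlier determination of the memory needed to control a hidden PDMP.

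Our first contribution is such a determination for a simplified version of the medical example of [4]. Let $L=\log(1/\epsilon)$, and let $g(i)$ be the signal-to-noise ratio $i$ periods after the jump. Suppose that $g$ is convex and satisfies the mild conditions of Section 3.1, and that there is one visit per period. With horizon $N\ge4$, the least number of states of an $\epsilon$-optimal strategy satisfies
$$\log K_N(\epsilon)\sim\frac12\sum_{j=1}^{N-3}\Big(L-\sum_{i=1}^j g(i)^2\Big)^+,$$
uniformly in $N$. In particular, a single model with one jump and two actions admits no algebraic rate of convergence when the horizon is infinite. Our second contribution is an explicit grid that attains this size. Our third is to show that choosing the visit dates does not change the order of $\log K_\infty$.

The formula resembles reverse water-filling in rate-distortion theory [5]. We borrow two standard ideas. One is to view the memory as a message from the past to the future (see the survey [2]). The other is that a margin condition squares the error of a plug-in decision [1, 7]. The main new step is Lemma A.4. It shows that two further observations reveal a difference in any one of many past observations, although the optimal boundary is not known explicitly.

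Section 2 sets up the problem. Section 3 gives the assumptions, the main results and the grid. Section 4 treats examples, and Section 5 concludes. The main proofs are in the appendix.

## 2 Problem statement

### 2.1 Follow-up of a hidden PDMP

We take the minimal lapse between visits as the unit of time, and the standard deviation of the noise as the unit of the marker. The process starts in the healthy mode, where the marker equals $0$. It jumps to the disease mode at an exponential time $T$ of rate $\lambda>0$. The marker at time $t$ is $g(t-T)$, where $g$ vanishes on $(-\infty,0]$.

Let $\mathbb T$ be a finite set of positive integers containing $1$, and let $\bar r=\max\mathbb T$. The horizon is $N\in\{4,5,\dots,\infty\}$. Visits take place at dates $0=w_0<w_1<\cdots$. At visit $i\ge1$, the controller observes
$$Y_i=g(w_i-T)+\xi_i,$$
where the $\xi_i$ are independent standard Gaussian variables, independent of $T$. We denote their density by $\varphi$.

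At a visit with $w_i<N$, the decision $d_i$ is either to treat, written $d_i=\dagger$, or to schedule the next visit after a lapse $d_i\in\mathbb T$ with $w_i+d_i\le N$. Treatment ends the follow-up and is compulsory at date $N$. If $\tau$ is the date of treatment, the cost of the strategy $\pi$ is
$$J(\pi)=\mathbb P(\tau<T)+\beta\,\mathbb E\sum_{0\le n<\tau}\mathbf 1_{\{T\le n\}}+\kappa\,\mathbb E\sum_{i\ge0}\mathbf 1_{\{w_i<\tau\}}.$$
The three terms penalize needless treatment, delay and visits. Let $V$ be the infimum of $J$ over all non-anticipative strategies based on the observations, possibly randomized.

### 2.2 Finite-state strategies

A strategy has *$K$ states* if there are variables $Z_i\in\{1,\dots,K\}$ and measurable maps $F_{i,w}$ such that
$$(Z_i,d_i)=F_{i,w_i}(Z_{i-1},Y_i,U),\qquad i\ge1.$$
Here $U$ is an independent random seed, which also determines $(Z_0,d_0)$. The clock, the current observation, randomness and computation are all free. Define
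$$K_N(\epsilon)=\min\{K:\ \text{some $K$-state strategy satisfies } J(\pi)\le V+\epsilon\}.$$

In [4], the grid $\Gamma$ is used in two ways. The *projected strategy* updates the current grid point with the new observation and projects the result back onto $\Gamma$ [4, Appendix B.2.3]. This is the recursion underlying the discretized dynamic programming equations. It has $n_\Gamma$ states, whatever the grids, the distance and the decisions attached to the grid points. It therefore needs $n_\Gamma\ge K_N(\epsilon)$ to be $\epsilon$-optimal.

The strategy of [4, Section 3.4] stores an unprojected filter and uses $\Gamma$ only to look up decisions. For that strategy, $\log_2K_N(\epsilon)$ bounds from below the number of bits stored. We do not claim that $K_N(\epsilon)$ bounds its $n_\Gamma$.

## 3 Assumptions and main results

### 3.1 Regularity assumptions

The following assumption is in force throughout.

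**Assumption 3.1.** The costs satisfy $\beta>0$ and $0\le\kappa<1-e^{-\lambda}$. On $[0,\infty)$, the function $g$ is convex and continuously differentiable, with $g(0)=0$. For some $A\ge1$,
$$g(u)\ge u^A/A\quad(0\le u\le1),\qquad g'(u+1)\le A\,g'(u)\quad(u\ge1).$$

The condition on $\kappa$ ensures that a patient known to be healthy should not be treated. The conditions on $g$ hold for positive multiples of $e^{\nu u}-1$ with $\nu>0$, and of $u^\alpha$ with $\alpha\ge1$.

We write $L=\log(1/\epsilon)$ and $\gamma=e^{-\lambda}$. The positive constants $c,C$ may change from line to line. They depend only on $(g,\lambda,\beta,\kappa,\mathbb T)$, and never on $N$. The same holds for the constants in $O(\cdot)$ and for the meaning of "$L$ large".

### 3.2 Equivalent problem on the belief space

Consider the $n$-th visit, at date $w$. We list the observations from the most recent to the oldest: $z_j=Y_{n-j}$ has lag $t_j=w-w_{n-j}$, for $0\le j<n$. The *odds density* of the time $u$ since the jump is
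$$\rho(u)=\lambda\,\mathbf 1_{\{0<u<w\}}\exp\Big(\lambda u+\sum_{j=0}^{n-1}\big[z_jg(u-t_j)-\tfrac12g(u-t_j)^2\big]\Big).\tag{1}$$
Write $\|\cdot\|$ for the $L^1$ norm. By Bayes' formula, the filter gives mass $1/(1+\|\rho\|)$ to the healthy mode and has density $\rho/(1+\|\rho\|)$ in the disease mode. After a lapse $r$ and an observation $y$, the odds density becomes
$$\Psi_r(\rho,y)(u)=e^{yg(u)-g(u)^2/2}\big(\lambda e^{\lambda u}\mathbf 1_{\{u<r\}}+e^{\lambda r}\rho(u-r)\mathbf 1_{\{u\ge r\}}\big),\qquad u>0.$$

For nonnegative $\rho\in L^1(0,\infty)$, set
$$G_r(\rho)=(\kappa+\beta r)\|\rho\|+\kappa+\beta\sum_{n=0}^{r-1}(1-\gamma^n)-(1-\gamma^r).$$
Let $x^-=\max(-x,0)$. Define $D_N=0$ and, for $w<N$,
$$D^r_w(\rho)=G_r(\rho)-\gamma^r\int D_{w+r}^-(\Psi_r(\rho,y))\varphi(y)\,dy,\qquad D_w=\min_{r\in\mathbb T,\ r\le N-w}D_w^r.\tag{2}$$
For $N=\infty$, we take the limit of the finite-horizon functions (see Lemma A.1). Set also $D^\dagger_w=0$. Up to a positive factor, $D_w$ is the cost of continuing minus the cost of treating.

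Let $\mathbb P_0$ be the law under which $Y_i=\xi_i$ for all $i$, and let $\rho_i$ be the odds density at visit $i$, with $\rho_0=0$. The usual decomposition of the excess cost takes the following form.

**Proposition 3.2.** *We have $V=1-D_0^-(0)$. For every strategy,*
$$J(\pi)-V=\mathbb E_0\sum_{i:\ w_i\le\tau,\ w_i<N}\gamma^{w_i}\ell_i,\qquad \ell_i=D^{d_i}_{w_i}(\rho_i)-\min\{0,D_{w_i}(\rho_i)\}\ge0.$$

We call $\ell_i$ the *loss* at visit $i$.

### 3.3 Number of states of near-optimal strategies

Set
$$I(u)=\sum_{i\ge0}g(u-i)^2,\qquad k(L)=\max\{j\in\mathbb N:I(j)\le L\},\qquad \mathcal H_N(L)=\frac12\sum_{j=1}^{N-3}\big(L-I(j)\big)^+.$$
The quantity $I(j)/2$ is the Kullback–Leibler information collected in $j$ periods after the jump, as in [12].

**Theorem 3.3.** *Suppose that Assumption 3.1 holds and $\mathbb T=\{1\}$. As $\epsilon\to0$, uniformly in $4\le N\le\infty$,*
$$\log K_N(\epsilon)=\Big(1+O\Big(\frac1{\log L}\Big)\Big)\mathcal H_N(L).$$
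*The deterministic strategy of Section 3.4 attains this estimate.*

For fixed finite $N$, this gives $K_N(\epsilon)=\epsilon^{-(N-3)/2+o(1)}$. For $N=\infty$, the quantity $\mathcal H_\infty(L)$ is of order $Lk(L)$, so $K_\infty(\epsilon)$ grows faster than every power of $1/\epsilon$.

For free visit dates, put $\bar I(j)=\sum_{i=1}^jg(i\bar r)^2$.

**Theorem 3.4.** *Under Assumption 3.1, for any $\mathbb T$, all small $\epsilon$ and all horizons with $\bar r(k(L)+1)<N\le\infty$,*
$$c\,Lk(L)\le\log K_N(\epsilon)\le C\,Lk(L).$$
*Moreover, uniformly over these horizons,*
$$\log K_N(\epsilon)\ge\Big(\frac12-o(1)\Big)\sum_{j\ge1}\big(L-\bar I(j)\big)^+.$$

The next result concerns grids with small cells, regardless of how they are used.

**Proposition 3.5.** *Suppose that Assumption 3.1 holds, $\mathbb T=\{1\}$ and $N=\infty$. Consider the filters reachable under the optimal rule "treat when $D_w\ge0$". As $\eta\to0$, covering them by sets of total variation diameter at most $\eta$ requires at least $\exp\big((1-o(1))\mathcal H_\infty(2\log(1/\eta))\big)$ sets.*

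Here is the intuition behind Theorem 3.3. Before treatment, all observations are bounded above. The one with lag $j$ then affects $D_w$ with a weight of about $e^{-I(j)/2}$. An error $\eta$ on $D_w$ costs $\eta^2$, so this observation should be stored with precision $\sqrt\epsilon\,e^{I(j)/2}$. The lower bound shows that, to first order, nothing is gained by compressing the observations jointly.

### 3.4 Construction of the grid and of the strategy

Put $p=1-\gamma-\kappa>0$. Fix $b>0$ so large that
$$\beta\int_0^1\lambda e^{\lambda u+bg(u)-g(u)^2/2}du\ge2,\qquad(\kappa+\beta)\int_0^\infty\lambda e^{\lambda u-bg(u)-g(u)^2/2}du\le\frac p2.\tag{3}$$
This is possible by monotone and dominated convergence.

Let $\mathbb T=\{1\}$. Set $B=\lceil L\rceil$, $L'=L+L^{3/4}$ and $k'=k(L')$. For $0\le j\le k'$, let $h_j$ be the largest integer power of $2$ not exceeding $e^{-(L'-I(j))/2}$. Thus $h_0\le\dots\le h_{k'}\le1$.

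For a word $z=(z_0,\dots,z_{n-1})\in[-B,b]^n$, let $\rho_z$ be given by (1) with $t_j=j$ and $w=n$. Define $q(z)$ by deleting the entries of index greater than $k'$ and rounding each remaining $z_j$ down to $h_j\mathbb Z$. The meshes are nested, so
$$q(y,q(z))=q(y,z).\tag{4}$$
The grid at date $n$ is $\Gamma_n=q([-B,b]^n)$. It does not depend on $n$ once $n>k'$, and we then also write $\Gamma_\infty$.

On these grids, solve $\hat D_N=0$ and
$$\hat D_n(z)=G_1(\rho_z)-\gamma\int_{-B}^b\hat D^-_{n+1}(q(y,z))\varphi(y)\,dy,\qquad z\in\Gamma_n.\tag{5}$$
The integral is a finite sum. For $N=\infty$, take the unique bounded solution, which exists by contraction.

The strategy starts from the empty word and updates $Z_n=q(Y_n,Z_{n-1})$. It treats as soon as $Y_n\notin[-B,b]$ or $\hat D_n(Z_n)\ge0$.

For finite $N$, we make one further saving. The quantity $\hat D_{N-1}(q(y,z))$ is nondecreasing in the rounded value of $y$. After deciding at date $N-2$, the strategy therefore stores only the threshold for its last decision, which takes at most $|\Gamma_1|+1$ values. In all cases, it has at most $|\Gamma_{N-3}|+1$ states.

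## 4 Examples

### 4.1 Exponential relapse

In the medical example of [4], the untreated marker equals $\zeta_0e^{vt}$ at time $t$ after relapse. With lapse $\delta$ and Gaussian noise of variance $\sigma^2$, this corresponds to $g(u)=\zeta_0(e^{v\delta u}-1)/\sigma$. Then $I(j)$ is of order $e^{2v\delta j}$, so
$$k(L)=\frac{\log L}{2v\delta}+O(1),\qquad\sum_{j\le k(L)}I(j)=O(L).$$
For $\mathbb T=\{1\}$, Theorem 3.3 gives
$$\log K_\infty(\epsilon)=\frac{L\log L}{4v\delta}+O(L).\tag{6}$$
The leading constant does not depend on the noise level, the jump rate or the costs. With free visit dates, Theorem 3.4 gives the order $L\log L$, with a leading constant of at least $1/(4v\delta\bar r)$ in the lower bound.

### 4.2 Polynomial degradation

Let $g(u)=\nu u^\alpha$ with $\nu>0$ and $\alpha\ge1$, and let $\mathbb T=\{1\}$. Since $I(j)\sim\nu^2j^{2\alpha+1}/(2\alpha+1)$,
$$\log K_\infty(\epsilon)\sim\frac{2\alpha+1}{4\alpha+4}\Big(\frac{2\alpha+1}{\nu^2}\Big)^{\frac1{2\alpha+1}}L^{1+\frac1{2\alpha+1}}.$$
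For a linear drift, this is $\frac38(3/\nu^2)^{1/3}L^{4/3}$.

### 4.3 Bounded states and observations

The framework of [4] has a finite horizon, a bounded state space and a likelihood $f(y-F(x))$ bounded below on a fixed compact observation interval. With ordinary additive noise, the last condition would force $F$ to be constant, since the support moves with $F(x)$. We meet it by adding the noise modulo the length of the interval.

**Corollary 4.1.** *Fix $v,\delta>0$. For every small $\epsilon$, there is an instance with noise added in this way that satisfies the assumptions of [4, Section 3.1] and has the following properties.*

- *The horizon is $O(\log L)$, and the likelihood is at least $\epsilon^C$.*
- *The other regularity constants, and the diameters of the state and observation spaces, are $O(\sqrt L)$.*
- *Every $\epsilon$-optimal strategy has at least $\exp\big(L\log L/(4v\delta)-O(L)\big)$ states.*

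In particular, the grid size needed by the projected strategy is not polynomial in $1/\epsilon$, the horizon and the regularity constants.

*Proof.* Take the model of Section 4.1 with $\mathbb T=\{1\}$ and $N=k(L)+3$, so that $g(N)=O(\sqrt L)$. Stop the flow when the marker reaches $g(N)$, which changes nothing before the horizon.

To express treatment as a controlled regime, add a coordinate $o\in[0,1]$ that starts at $0$ and grows at unit speed under treatment, up to $1$. Multiply each stage cost and the terminal cost by the current value of $1-o$. Flows and costs are then Lipschitz in each mode. There is one jump, with constant intensity, and it leaves the Euclidean variables unchanged.

Let $\omega=g(N)+2\sqrt L$, and reduce the observations modulo $2\omega$ to $[-\omega,\omega]$. The likelihood is given by $f(y)=\sum_{n\in\mathbb Z}\varphi(y+2n\omega)$. This function is bounded and Lipschitz uniformly in $\epsilon$, and $f\ge\varphi(\omega)\ge\epsilon^C$.

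The reduction alters some observation with probability at most $2N\epsilon^2$, and the total cost is at most $1+(\beta+\kappa)N$. So the value increases by at most $\epsilon$ when $\epsilon$ is small. An $\epsilon$-optimal $K$-state strategy for the reduced observations is therefore a $2\epsilon$-optimal $K$-state strategy in the original model. Since $\mathcal H_N=\mathcal H_\infty$ on $[0,L]$, Theorem 3.3 and the computation leading to (6) conclude the proof. ∎

## 5 Conclusion

For one hidden jump followed by convex growth, the memory needed for near-optimal follow-up is governed by the information that the flow accumulates after the jump. Without a bound on the horizon, it is superpolynomial but quasi-polynomial in $1/\epsilon$. For equally spaced visits, an asymptotically optimal grid stores the recent observations and coarsens each one as it ages.

These results are asymptotic and do not prescribe a grid size at moderate accuracy. We have not found the exact constant for free visit dates. We also leave open how small $\Gamma$ can be when an unprojected filter is stored alongside it.

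## Appendix A. Proofs of the main results

Throughout, $L$ is large.

### A.1 Preliminary estimates

By convexity, $g$ is increasing on $[0,\infty)$ and $g'(u)\le g(u+1)$. For $u\ge1$, we have $g'(u)\ge g(1)>0$ and
$$g(u+1)\le g(2)+Ag(u)\le Cg(u).$$
Hence $cu^3\le I(u)\le e^{Cu}$ for $u\ge1$. Moreover, $I(j)/j$ is nondecreasing on the positive integers. It follows that
$$c\log L\le k(L)\le CL^{1/3},\qquad k(mL)\le m(k(L)+1)\quad(m=1,2,\dots).\tag{7}$$
Put $n_*=\min(N-3,k(L))$. Since $I(j)\le jL/k(L)$ for $j\le k(L)$,
$$n_*L/8\le\mathcal H_N(L)\le n_*L/2.\tag{8}$$

**Lemma A.1.** *Let $\Lambda=(\kappa+\beta\bar r)/\mathbb P(\xi_1>b)$. For $w<N$,*
$$\beta\|\rho\|-1\le D_w(\rho)\le(\kappa+\beta)\|\rho\|-p.\tag{9}$$
*If $\rho\le\rho'$, then*
$$\beta\|\rho'-\rho\|\le D_w(\rho')-D_w(\rho)\le\Lambda\|\rho'-\rho\|,\tag{10}$$
*and likewise for $D_w^r$. These functions are $\Lambda$-Lipschitz. They converge as $N\to\infty$, and their limits satisfy (2), (9) and (10).*

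*Proof.* For finite $N$, use backward induction. We have $G_r(\rho)\ge\beta\|\rho\|-(1-\gamma^r)$ and $D^-_{w+r}\le1$, which gives the lower bound in (9). The upper bound is $D_w\le G_1$.

By (3) and (9), the integrand in (2) vanishes for $y\ge b$. For $\rho\le\rho'$,
$$\gamma^r\!\int_{-\infty}^b\!\|\Psi_r(\rho',y)-\Psi_r(\rho,y)\|\varphi(y)\,dy=\int(\rho'-\rho)(u)\,\mathbb P\big(\xi_1+g(u+r)\le b\big)\,du\le\mathbb P(\xi_1\le b)\|\rho'-\rho\|.$$
By induction, $D_w^r(\rho')-D_w^r(\rho)$ therefore lies between $\beta\|\rho'-\rho\|$ and
$$\big(\kappa+\beta\bar r+\Lambda\,\mathbb P(\xi_1\le b)\big)\|\rho'-\rho\|=\Lambda\|\rho'-\rho\|.$$
Taking the minimum over $r$ preserves both bounds. The Lipschitz property follows by comparing two densities with their maximum.

Finally, $0\le D^-\le1$, and (2) contracts uniform differences by $\gamma^r$. For $w\le N-\bar r$, the functions at date $w$ for two horizons at least $N$ thus differ by at most $\gamma^{N-\bar r-w}$. This justifies passing to the limit. ∎

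By (3) and (9), at any date $w<N$,
$$D_w\ge1\ \text{ if the last observation is at least } b,\qquad D_w\le-\tfrac p2\ \text{ if all observations are at most } -b.\tag{11}$$

*Proof of Proposition 3.2.* Let $E$ be an event determined by the seed and the history up to visit $i$, on which $w_i=w$. Conditioning on $T$ and using (1), we obtain, for $n\ge0$,
$$\mathbb P(E,\,T>w)=\gamma^w\mathbb P_0(E),\qquad\mathbb P(E,\,T\le w+n)=\gamma^w\mathbb E_0\big[\mathbf 1_E(\|\rho_i\|+1-\gamma^n)\big].$$
In particular,
$$\mathbb P(\tau<T)=\mathbb E_0\gamma^\tau=1-\mathbb E_0\sum_{w_i<\tau}\gamma^{w_i}(1-\gamma^{d_i}).$$
Adding the delay and visit costs, and then using (2), gives
$$J(\pi)-1=\mathbb E_0\sum_{w_i<\tau}\gamma^{w_i}G_{d_i}(\rho_i)=\mathbb E_0\sum_{w_i<\tau}\Big(\gamma^{w_i}D^{d_i}_{w_i}(\rho_i)+\gamma^{w_{i+1}}D^-_{w_{i+1}}(\rho_{i+1})\Big).$$
Shifting the index in the second term yields $J(\pi)=1-D_0^-(0)+\mathbb E_0\sum\gamma^{w_i}\ell_i$. The rearrangement is valid because $D^r_w\ge-1$, $0\le D_w^-\le1$ and $w_i\ge i$. A strategy that always takes a minimizing decision has zero losses, which identifies $V$. ∎

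**Lemma A.2.** *There is an integrable function $\rho^*$ such that $(1+g)\rho\le\rho^*$ for every density (1) with all $z_j\le b$. For all large $M$ and all $j\ge0$,*
$$\int_j^\infty\rho^*(u)\,du\le\exp\Big(-\frac{\min(I(j),M)}{2\bar r}+CM^{2/3}\Big).\tag{12}$$

*Proof.* Let $0<u<w$. We have $j\le t_j\le j\bar r$ and $w\le n\bar r$. By the Cauchy–Schwarz inequality and the monotonicity of $g$,
$$\sum_jg(u-t_j)\le\sqrt{(u+1)I(u)},\qquad\sum_jg(u-t_j)^2\ge\sum_{j\ge0}g(u-j\bar r)^2\ge\frac{I(u)}{\bar r}.$$
Also $u+1\le C(1+I(u))^{1/3}$ and $1+g(u)\le e^{\sqrt{I(u)}}$. We may therefore take
$$\rho^*(u)=\exp\Big(-u-\frac{I(u)}{2\bar r}+C(1+I(u))^{2/3}\Big).$$
For large $M$, the function $x\mapsto-x/(2\bar r)+C(1+x)^{2/3}$ decreases on $[M,\infty)$. It is thus at most $-\min(x,M)/(2\bar r)+C(1+M)^{2/3}$ for all $x\ge0$. Since $I$ is nondecreasing, (12) follows. ∎

**Lemma A.3.** *Let $\rho$ come from a possibly empty history whose observations are at most $b$. For $w<N$, $r\in\mathbb T$ and $y<y'\le b$,*
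$$c\int_y^{y'}\varphi(t)\,dt\le D_w(\Psi_r(\rho,y'))-D_w(\Psi_r(\rho,y))\le C(y'-y).$$

*Proof.* The density $\Psi_r(\rho,t)$ increases with $t$, and the derivative of its mass is $\int g\,\Psi_r(\rho,t)$. For $t\le b$, this is at most $\|\rho^*\|$. Restricting the integral to $(0,1)$ shows that it is at least $ce^{-g(1)|t|}\ge c\varphi(t)$. Now apply (10). ∎

### A.2 Lower bound

Fix an integer $k\ge2$ such that
$$\bar I(k)\le L,\qquad(k+1)\bar r<N.\tag{13}$$
Then $k\le CL^{1/3}$ and $g(k\bar r)\le\sqrt L$. Consequently $g$ and $g'$ are at most $C\sqrt L$ on $[0,(k+1)\bar r]$. Set
$$R=(\log L)^2,\qquad S=4\bar rkR,\qquad Q=[-b-1/L,-b]^{k-1}.$$
For large $L$, we have $\max(8,b,\lambda/g(1))\le S\le\sqrt L$.

#### A.2.1 Separation of the optimal thresholds

Fix a *schedule*, that is, lapses $(r_0,\dots,r_k)\in\mathbb T^{k+1}$. It determines the date $w<N$ of visit $k+1$, and lags $0=t_0<\dots<t_k\le w-1$. We consider the histories
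$$z_0=y\in[-b,b],\qquad z_1=-s\ \text{ with } s\in[S,2S],\qquad(z_2,\dots,z_k)=a=(a_2,\dots,a_k)\in Q.$$
Thus $a$ is observed first, then $-s$, and then $y$. Write $D(a,s,y)=D_w(\rho)$.

By (11) and Lemma A.3, the function $y\mapsto D(a,s,y)$ is increasing and has a unique zero $\vartheta(a,s)\in(-b,b)$. This zero is continuous in $(a,s)$, and
$$c|y-\vartheta(a,s)|\le|D(a,s,y)|\le C|y-\vartheta(a,s)|.\tag{14}$$

**Lemma A.4.** *Let $m_j=\exp(-\bar I(j)/2-C_1S\sqrt L)$, with $C_1$ a large enough constant. For every schedule and all $a,a'\in Q$, the inequality*
$$|\vartheta(a,s)-\vartheta(a',s)|\ge\max_{2\le j\le k}m_j|a_j-a'_j|$$
*holds for all $s\in[S,2S]$ outside a set of measure at most $2kR$.*

*Proof. Step 1: the influence of one coordinate.* For $2\le j\le k$, the density $\rho$ is nondecreasing in $a_j$, and
$$M_j:=\partial_{a_j}\|\rho\|=\int_{t_j}^wg(u-t_j)\rho(u)\,du.$$
We claim that $\log M_j=\log\rho(t_j)+O(\log L)$, uniformly in $(a,s,y)$.

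On $(0,w)$, the function $\log\rho$ has Lipschitz constant at most $CkL\le L^2$. Integrating over $[t_j+L^{-2},t_j+2L^{-2}]$ and using Assumption 3.1 gives
$$M_j\ge e^{-2}L^{-2}g(L^{-2})\rho(t_j)\ge L^{-C}\rho(t_j).$$

For the reverse inequality, consider the exponent in (1) on $[t_j,w)$. There $u-t_1\ge1$, so $\lambda u-sg(u-t_1)$ is nonincreasing. The term $yg(u)-g(u)^2/2$ exceeds its value at $t_j$ by at most $b^2/2$. All the other terms are nonincreasing. Hence $\rho(u)\le e^{b^2/2}\rho(t_j)$, and $M_j\le Ck\sqrt L\,\rho(t_j)$. This proves the claim.

Replacing each $a_i$ by $-b$ changes $\log\rho(t_j)$ by at most $Ck/\sqrt L\le1$. Therefore
$$\log M_j=\mu_j-sx_j+yx'_j+O(\log L),\tag{15}$$
where $x_j=g(t_j-t_1)$, $x'_j=g(t_j)$ and
$$\mu_j=\lambda t_j-b\sum_{2\le i<j}g(t_j-t_i)-\frac12\sum_{0\le i<j}g(t_j-t_i)^2\ \ge\ -\frac{\bar I(j)}2-Ck\sqrt L.\tag{16}$$
The last inequality uses $t_j-t_i\le(j-i)\bar r$. For $u\ge1$, we have $g'(u)\ge g(1)$ and $g'(u+t_1)\le A^{\bar r}g'(u)$. So, for distinct $i,j\ge2$,
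$$|x_i-x_j|\ge g(1),\qquad|x'_i-x'_j|\le A^{\bar r}|x_i-x_j|.\tag{17}$$

*Step 2: for most $s$, one coordinate dominates.* We may assume $a\ne a'$. For each $i$ with $a_i\ne a'_i$, define the affine function
$$f_i(s)=\log|a_i-a'_i|+\mu_i-sx_i.$$
The upper envelope of these functions on $\mathbb R$ has fewer than $k$ breakpoints. Discard the values of $s$ within distance $R$ of a breakpoint. They form a set of measure at most $2kR$.

For any remaining $s$, a single function $f_j$ is maximal throughout $[s-R,s+R]$. Each $f_j-f_i$ is affine and nonnegative on this interval, so
$$f_j(s)-f_i(s)\ge R|x_i-x_j|.\tag{18}$$

Move from $a$ to $a'$ one coordinate at a time, and write accordingly $D(a',s,y)-D(a,s,y)=\sum_i\Delta_i$. Each move changes $\rho$ monotonically. By (10) and (15),
$$\log|\Delta_i|=f_i(s)+yx'_i+O(\log L).\tag{19}$$
For $i\ne j$ and every $y\in[-b,b]$, equations (17)–(19) give
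$$\log\frac{|\Delta_j|}{|\Delta_i|}\ge(R-bA^{\bar r})g(1)-O(\log L)\ge\log(2k).$$
Hence $|\sum_i\Delta_i|\ge\frac12\max_i|\Delta_i|$.

*Step 3: conclusion.* By (16) and (19),
$$|\Delta_i|\ge|a_i-a'_i|\exp\big(-\bar I(i)/2-CS\sqrt L\big).$$
Take $y=\vartheta(a,s)$. Then $|\sum_i\Delta_i|=|D(a',s,y)|\le C|\vartheta(a,s)-\vartheta(a',s)|$ by (14), and the lemma follows. ∎

#### A.2.2 Counting the states

**Proposition A.5.** *If $k\ge2$ satisfies (13), then*
$$\log K_N(\epsilon)\ge\frac12\sum_{j=2}^k\big(L-\bar I(j)\big)-kL^{6/7}.$$

*Proof.* Let $\pi$ be an $\epsilon$-optimal $K$-state strategy. By fixing a suitable value of the seed, we may assume that it is deterministic. Let $\tilde\pi$ have the same memory updates and decisions, except that at visits $0,\dots,k$ a decision to treat is replaced by the lapse $1$.

Run $\tilde\pi$ on the observations $(Y_1,\dots,Y_{k+1})=(a_k,\dots,a_2,-s,y)$. The state $Z_{k-1}$ and the lapses $r_0,\dots,r_{k-1}$ depend only on $a$. Their values partition $Q$ into at most $K\bar r^k$ cells. Within a cell, $r_k$ depends only on $s$, and the indicator $\chi$ of treatment at visit $k+1$ depends only on $(s,y)$.

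Let $\vartheta(a,s)$ now denote the threshold for the schedule chosen by $\tilde\pi$, and define
$$\mathcal E(a)=\int_S^{2S}\!\int_{-b}^b|y-\vartheta(a,s)|\ \mathbf 1\big\{\chi\ne\mathbf 1_{\{y>\vartheta(a,s)\}}\big\}\,dy\,ds.$$

We first bound the mean of $\mathcal E$. The integrand is at most $2b$. If $\pi$ treats at a visit $i\le k$, it loses at least $p/2$ by (11). Otherwise it agrees with $\tilde\pi$, and a wrong value of $\chi$ loses at least $|D(a,s,y)|$. By (14), in both cases its discounted loss is at least $c\gamma^{(k+1)\bar r}$ times the integrand.

Under $\mathbb P_0$, the observations are independent standard Gaussian variables, whatever the schedule. Their joint density on the box considered is at least $e^{-CS^2}$. Also $|Q|=L^{-(k-1)}\ge e^{-S}$. Proposition 3.2 thus gives
$$\frac1{|Q|}\int_Q\mathcal E(a)\,da\le\epsilon_1:=\epsilon\,e^{CS^2}.$$
By Markov's inequality, $Q'=\{a\in Q:\mathcal E(a)\le2\epsilon_1\}$ has measure at least $|Q|/2$.

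Now let $a,a'\in Q'$ lie in the same cell, with thresholds $\vartheta,\vartheta'$ at a given $s$. For $y$ strictly between the thresholds, the common value of $\chi$ is wrong for one of the two histories. The two inner integrals therefore add up to at least
$$\int_{\min(\vartheta,\vartheta')}^{\max(\vartheta,\vartheta')}\min(|y-\vartheta|,|y-\vartheta'|)\,dy=\frac{|\vartheta-\vartheta'|^2}4.$$
Apply Lemma A.4 to each of the at most $\bar r$ possible values of $r_k$. The union of the exceptional sets has measure at most $2\bar rkR=S/2$. Hence
$$4\epsilon_1\ge\mathcal E(a)+\mathcal E(a')\ge\frac S8\max_jm_j^2|a_j-a'_j|^2.$$

Since $S\ge8$, the part of $Q'$ in any one cell lies in a box with sides $2\sqrt{\epsilon_1}/m_j$. Comparing volumes,
$$\frac{|Q|}2\le K\bar r^k\prod_{j=2}^k\frac{2\sqrt{\epsilon_1}}{m_j}.$$
Taking logarithms and using $S\le\sqrt L$ gives
$$\log K\ge\frac12\sum_{j=2}^k(L-\bar I(j))-CkS\sqrt L.$$
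Finally, $S\sqrt L\le CL^{5/6}(\log L)^2=o(L^{6/7})$. ∎

### A.3 Upper bound

**Proposition A.6.** *Let $\mathbb T=\{1\}$. The strategy of Section 3.4 is $\epsilon$-optimal, and its number of states $K$ satisfies*
$$\log K\le\frac12\sum_{j=0}^{N-4}\big(L-I(j)\big)^++Cn_*L^{3/4}.$$

*Proof. Size.* Coordinate $j$ of a grid point takes at most $CL/h_j\le CLe^{(L'-I(j))/2}$ values. The points of $\Gamma_{N-3}$ have $\min(N-3,k'+1)$ coordinates, which is at most $Cn_*$ by (7). This gives the bound on $K$.

*Projection error.* Put $\eta=\sqrt\epsilon/L$. Deleting the entries of index greater than $k'$ restricts $\rho_z$ to $(0,k'+1)$. Moreover,
$$0\le\partial_{z_j}\rho_z(u)=g(u-j)\rho_z(u)\le\rho^*(u)\mathbf 1_{\{u>j\}}.$$
By (12) with $M=L'$, every word with entries in $[-B,b]$ satisfies
$$\|\rho_z-\rho_{q(z)}\|\le\int_{k'+1}^\infty\rho^*+\sum_{j=0}^{k'}h_j\int_j^\infty\rho^*\le(k'+2)e^{-L'/2+CL^{2/3}}\le\eta.\tag{20}$$

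*Error in dynamic programming.* Let $\alpha_n=\max_{z\in\Gamma_n}|\hat D_n(z)-D_n(\rho_z)|$. This sequence is bounded, and $\alpha_N=0$ if $N$ is finite. Compare (2) with (5), using $\Psi_1(\rho_z,y)=\rho_{(y,z)}$. The values $y>b$ contribute nothing to (2), and $D^-\le1$. Lemma A.1 and (20) give
$$\alpha_n\le\gamma\big(\alpha_{n+1}+\Lambda\eta+\mathbb P(\xi_1<-B)\big).$$
Since $\mathbb P(\xi_1<-B)\le e^{-L^2/2}\le\eta^2$, we get $\sup_n\alpha_n\le C\eta$.

As long as all observations lie in $[-B,b]$, equation (4) shows that $Z_n=q(Y_n,\dots,Y_1)$. By (20) again,
$$|\hat D_n(Z_n)-D_n(\rho_n)|\le C\eta.\tag{21}$$

*Cost.* There is no loss at date $0$, because $D_0(0)\le-p$. Suppose the strategy reaches a date $1\le n<N$, and condition on the earlier observations, which all lie in $[-B,b]$. There are three cases.

- If $Y_n>b$, treating is optimal by (11).
- If $Y_n<-B$, the loss is at most $1$. This has $\mathbb P_0$-probability at most $\eta^2$.
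- Otherwise, (21) shows that a nonzero loss requires $|D_n(\rho_n)|\le C\eta$, and the loss is then at most $C\eta$. By Lemma A.3, this has $\mathbb P_0$-probability at most $C\eta$.

Proposition 3.2 gives $J(\pi)-V\le C\eta^2\sum_n\gamma^n\le\epsilon$. ∎

### A.4 Proof of Theorem 3.3

Here $\bar I(j)=I(j)$. Apply Proposition A.5 with $k=\min(N-2,k(L))\le2n_*$, together with Proposition A.6:
$$\frac12\sum_{j=2}^{N-2}(L-I(j))^+-2n_*L^{6/7}\le\log K_N(\epsilon)\le\frac12\sum_{j=0}^{N-4}(L-I(j))^++Cn_*L^{3/4}.$$
By telescoping, each of the two main terms differs from $\mathcal H_N(L)$ by at most $\frac12\min(L,I(N-2))$, where $I(\infty)=\infty$.

This difference is $O(n_*L/\log L)$. That is clear if $I(N-2)\le\sqrt L$. Otherwise $N-3\ge k(\sqrt L)$, so $n_*\ge c\log L$ by (7). The theorem now follows from (8). ∎

### A.5 Proof of Theorem 3.4

*Lower bound.* Let $\bar k$ be the largest $j$ with $\bar I(j)\le L$. Since $I(j)\le\bar I(j)\le I(j\bar r)$,
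$$\lfloor k(L)/\bar r\rfloor\le\bar k\le k(L).$$
Thus $\bar k\to\infty$, and $\bar k$ satisfies (13). As in (8), the quantity $\bar{\mathcal H}=\frac12\sum_{j\ge1}(L-\bar I(j))^+$ is at least $\bar kL/8$. Proposition A.5 gives
$$\log K_N(\epsilon)\ge\bar{\mathcal H}-L/2-\bar kL^{6/7}=(1-o(1))\bar{\mathcal H}\ge cLk(L).$$

*Upper bound.* Let $W=k(5\bar rL)+1$, which is at most $Ck(L)$ by (7). By (12) with $M=5\bar rL$, we have $\int_W^\infty\rho^*\le\epsilon^2$.

Consider a strategy that treats whenever an observation falls outside $[-B,b]$. For each lag $0,\dots,W-1$, it stores whether an observation was made and, if so, its value rounded down to $\epsilon^2\mathbb Z$. It also stores the lapse just chosen. This memory can be updated recursively and has at most $\bar r(CL\epsilon^{-2})^W$ states.

Insert the stored values into (1) and restrict the result to $u<W$. By Lemma A.2, this gives a density $\tilde\rho$ with $\|\rho-\tilde\rho\|\le CW\epsilon^2$. The strategy takes an admissible decision $d$ minimizing $D_w^d(\tilde\rho)$.

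By Lemma A.1 and (11), its conditional expected loss at each visit, under $\mathbb P_0$, is at most $CW\epsilon^2+\mathbb P(\xi_1<-B)$. Proposition 3.2 shows that it is $\epsilon$-optimal. Hence $\log K_N(\epsilon)\le CLk(L)$. ∎

### A.6 Proof of Proposition 3.5

Take $L=2\log(1/\eta)$ and $k=k(L)$, and use the notation of Section A.2. By (11), for each $a\in Q$ the optimal rule reaches the filter produced by the observations $a$ at date $k-1$.

Suppose that the filters for $a$ and $a'$ lie in the same covering set. Their odds densities have bounded masses, so they differ by at most $C\eta$ in norm. For $t\le b$, the map $\Psi_1(\cdot,t)$ has Lipschitz constant at most $e^{\lambda+b^2/2}$. Lemma A.1 therefore gives $|D(a,s,y)-D(a',s,y)|\le C\eta$ for all $s\in[S,2S]$ and $y\in[-b,b]$.

By (14), $|\vartheta(a,s)-\vartheta(a',s)|\le C\eta$ for all these $s$. Lemma A.4 then yields $|a_j-a'_j|\le C\eta/m_j$ for every $j$. The number of covering sets is thus at least
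$$|Q|\prod_{j=2}^k\frac{m_j}{C\eta}\ge\exp\big(\mathcal H_\infty(L)-L/2-kL^{6/7}\big).$$
By (7) and (8), the exponent is $(1-o(1))\mathcal H_\infty(L)$. ∎
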